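# Recovering from an Undetected Intermittent Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many monitoring problems a change lasts for a finite time, after which the process returns to normal. The usual criteria bound the local conditional probability of false alarm only when no change has occurred, so they ignore alarms provoked by a change that is over. We require the same bound $\alpha$ to hold again $L$ observations after the end of any undetected change, and ask how small $L$ can be. Under this requirement the finite moving average (FMA) rule with window $L+1$ is nearly most powerful for all durations exceeding $L$ at once. There is a sharp threshold at $L\sim|\log\alpha|/I$, where $I$ is the Kullback–Leibler information. Above it recovery costs nothing to first order, while below it only much longer changes can be detected. CUSUM needs the longer time $|\log\alpha|/C$, where $C$ is the Chernoff information, and so does every first-order optimal rule that updates one real statistic by a monotone recursion. For a Gaussian mean shift, such rules take four times longer to recover than a moving window.

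## 1. Introduction

Intermittent, or transient, changes arise in navigation integrity monitoring, network security and the detection of faint space objects. In these applications one wants an alarm while the change is in effect. Sokolov, Spivak, and Tartakovsky (2022) therefore maximize the local conditional probability of detection, subject to a bound on the local conditional probability of false alarm of Tartakovsky (2005). They derive the CUSUM, window-limited CUSUM (WL CUSUM) and FMA rules from the maximum likelihood principle and compare them numerically.

Neither of these two probabilities depends on what is observed after the change ends. However, a change that escapes detection may leave the statistic close to its threshold. The rule can then stop well after the process has returned to normal, and the operator who responds finds nothing. In this work we ask *how soon after an undetected change the false alarm guarantee can be restored, and which rules restore it soonest.*

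Existing optimality results concern false alarms in the absence of any change. The Shewhart rule is optimal for changes of duration one (Pollak and Krieger 2013; Moustakides 2014), and Tartakovsky et al. (2021) obtain a modified CUSUM rule for geometric durations. For a fixed deadline, Tajer and Heydari (2026) solve an averaged problem exactly and the minimax problems to first order. Lai (1998) showed that a sufficiently long window preserves the first-order optimality of CUSUM. Performance bounds for FMA are given by Guépié, Fillatre, and Nikiforov (2017).

Closest to our question are Gandy and Lau (2013), who cap a non-restarting CUSUM chart so that it stops signalling sooner after a change; see also Lau and Gandy (2013). They remark that ideally every signal at an in-control time would count as false, and that their method does not control this error. James, Ford, and Molloy (2019) penalize such alarms in a Bayesian hidden Markov model. To our knowledge, the maximin problem has not been studied.

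Let $\alpha$ be the false alarm level and $L$ the time allowed for recovery. Our contributions are the following.

1. We prove a nonasymptotic bound showing that FMA with window $L+1$ is nearly optimal among all rules with recovery time $L$, simultaneously for all durations greater than $L$. For $L=0$ and one-step false alarm control, the Shewhart rule is exactly optimal for every duration.
2. We locate the threshold $L\sim|\log\alpha|/I$ and find the limiting optimal detection probability in its critical window.
3. We show that the shortest recovery time of a first-order optimal monotone scalar recursion is asymptotically $|\log\alpha|/C$. This separates CUSUM from WL CUSUM at first order.

Section 2 formulates the problem. Section 3 treats window-limited rules, Section 4 the threshold, and Section 5 recursive rules. Section 6 gives a Gaussian example, and Section 7 concludes.

## 2. Change detection formulations

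### 2.1. The model

The observations $Y_1,Y_2,\dots$ are independent. Under $\mathsf P_{\nu,n}$, the observations $Y_{\nu+1},\dots,Y_{\nu+n}$ have density $f$ and all others have density $g$. Write $\mathsf P_\nu=\mathsf P_{\nu,\infty}$ for a persistent change and $\mathsf P_\infty=\mathsf P_{\nu,0}$ for no change. A rule is a stopping time $T\ge1$ of the filtration $\{\mathcal F_t\}$ generated by the observations and an independent randomization.

We assume that the two laws are mutually absolutely continuous and that $\lambda_t=\log[f(Y_t)/g(Y_t)]$ has a continuous distribution. Put $S_i^j=\lambda_i+\dots+\lambda_j$ and $S_j=S_1^j$. For $0<\delta<1$, define $b_j(\delta)$ and $\beta_j(\delta)$ by
$$\mathsf P_\infty(S_j\ge b_j(\delta))=\delta,\qquad \beta_j(\delta)=\mathsf P_0(S_j\ge b_j(\delta)).$$
Thus $\beta_j(\delta)$ is the Neyman–Pearson power for $j$ observations. It is nondecreasing in $j$ and $\delta$, and concave in $\delta$.

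The Kullback–Leibler and Chernoff information numbers are
$$I=\mathsf E_0\lambda_1,\qquad C=-\log\min_{0\le s\le1}\mathsf E_\infty e^{s\lambda_1}.$$
The minimum is attained in $(0,1)$, and Jensen's inequality gives $\mathsf E_\infty e^{s\lambda_1}=\mathsf E_0e^{-(1-s)\lambda_1}\ge e^{-(1-s)I}$. Hence $0<C<I$.

Throughout, $A=|\log\alpha|$. In asymptotic statements $\alpha\to0$, the densities are fixed with $I<\infty$, and the other parameters may depend on $\alpha$.

### 2.2. Classes of procedures

For $m\ge1$ and $0<\alpha<1$, the class $\mathbb C(m,\alpha)$ consists of the rules with
$$\mathsf P_\infty(T\le\ell+m\mid T>\ell)\le\alpha\quad\text{for all }\ell\ge0.$$
For an integer $L\ge0$, called the *recovery time*, let $\mathbb C_L(m,\alpha)$ consist of the rules in $\mathbb C(m,\alpha)$ that also satisfy
$$\mathsf P_{\nu,n}(T\le\ell+m\mid T>\ell)\le\alpha\quad\text{for all }\nu\ge0,\ n\ge1,\ \ell\ge\nu+n+L.\tag{1}$$
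The conditioning events have positive probability, because $\mathsf P_\infty(T>\ell)\ge(1-\alpha)^\ell$ and all the measures are equivalent on $\mathcal F_\ell$.

We always write $M=L+1$. Condition (1) counts an alarm as false once the last $M$ observations all follow the end of the change.

### 2.3. The optimization problem

For a probability mass function $\pi$ with support $\mathcal D\subseteq\{1,2,\dots\}$, the local probability of detection is
$$\mathsf{LPD}_\pi(T)=\inf_{\nu\ge0}\sum_k\pi_k\,\mathsf P_\nu(T\le\nu+k\mid T>\nu).$$
Here we have used that $\mathsf P_\nu$ and $\mathsf P_{\nu,k}$ agree on $\mathcal F_{\nu+k}$. We write $\mathsf{LPD}_k$ when $\pi$ is concentrated at $k$. The problem is to maximize $\mathsf{LPD}_\pi$ over $\mathbb C_L(m,\alpha)$. Note that
$$\sum_k\pi_k\,\mathsf{LPD}_k(T)\le\mathsf{LPD}_\pi(T)\le\sum_k\pi_k\,\mathsf P_0(T\le k).\tag{2}$$

Our upper bounds use a change of measure in the manner of Lai (1998), with a change that has recently ended serving as the null hypothesis. For $k\ge M$, set
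$$F_k(b)=\mathsf P_0\Big(\max_{M\le t\le k}S_{t-M+1}^t\ge b\Big).$$

**Lemma 1.** *Let $T\in\mathbb C_L(m,\alpha)$. For $t\ge1$ and $j=t\wedge M$,*
$$\mathsf P_0(T=t)\le\beta_j(\alpha)\,\mathsf P_0(T>t-j).\tag{3}$$
*For $k\ge M$ and every real $b$,*
$$\mathsf P_0(T\le k)\le F_k(b)+k\alpha e^b.\tag{4}$$

*Proof.* Let $\mathsf P'=\mathsf P_{0,t-j}$. If $t\le M$, then $\mathsf P'=\mathsf P_\infty$. Otherwise (1) applies with $\ell=t-1$. In both cases
$$\mathsf P'(T=t)\le\alpha\,\mathsf P'(T>t-1)\le\alpha\,\mathsf P'(T>t-j).$$
The measures $\mathsf P'$ and $\mathsf P_0$ agree on $\mathcal F_{t-j}$, and $d\mathsf P_0/d\mathsf P'=\exp(S_{t-j+1}^t)$ on $\mathcal F_t$. Conditionally on $\{T>t-j\}$, the event $\{T=t\}$ is therefore a randomized level-$\alpha$ test of $g$ against $f$ based on $j$ observations. This gives (3).

The same likelihood ratio gives $\mathsf P_0(T=t,\ S_{t-M+1}^t<b)\le\alpha e^b$ for $t>M$. Also,
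$$\mathsf P_0(T\le M,\ S_M<b)\le e^b\,\mathsf P_\infty(T\le M)\le M\alpha e^b.$$
If $T\le k$ and all the sums in the definition of $F_k(b)$ are below $b$, then one of these events occurs. Adding the bounds proves (4). ∎

## 3. Window-limited rules

### 3.1. Choosing thresholds

We consider FMA, WL CUSUM and a multi-window rule:
$$T_{\mathsf{FMA}}(b)=\inf\{t\ge M: S_{t-M+1}^t\ge b\},$$
$$T_{\mathsf{WL}}(b)=\inf\{t\ge1: S_{t-j+1}^t\ge b\ \text{ for some }1\le j\le t\wedge M\},$$
$$T_{\mathsf{MW}}(\delta)=\inf\{t\ge1: S_{t-j+1}^t\ge b_j(\delta)\ \text{ for some }1\le j\le t\wedge M\}.$$
The last rule applies, at all times, the thresholds that the modified FMA of Sokolov, Spivak, and Tartakovsky (2022) uses during start-up.

We use Harris's inequality: an increasing event and a decreasing event determined by independent variables are negatively correlated (see Esary, Proschan, and Walkup 1967). Its use for bounding false alarm probabilities follows Guépié, Fillatre, and Nikiforov (2017) and Sokolov, Spivak, and Tartakovsky (2022).

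**Lemma 2.** *We have $T_{\mathsf{FMA}}(b_M(\delta))\in\mathbb C_L(m,m\delta)$ and $T_{\mathsf{MW}}(\delta)\in\mathbb C_L(m,mM\delta)$ whenever these levels are below one. For $b=\log(m/\alpha)$, both $T_{\mathsf{FMA}}(b)$ and $T_{\mathsf{WL}}(b)$ belong to $\mathbb C_L(m,\alpha)$.*

*Proof.* Each rule stops at the first occurrence of an event $E_t$ that is increasing in the last $M$ log-likelihood ratios and depends on no others. Since $\{T>\ell\}$ is decreasing,
$$\mathsf P_{\nu,n}(T\le\ell+m\mid T>\ell)\le\sum_{t=\ell+1}^{\ell+m}\mathsf P_{\nu,n}(E_t).$$
If $n=0$ or $\ell\ge\nu+n+L$, each term equals $\mathsf P_\infty(E_t)$. In the three cases this is at most $\delta$, $M\delta$ and $e^{-b}$, respectively. The last bound is the maximal inequality for the martingale $\exp(S_{t-j+1}^t)$, $j=1,\dots,t$. ∎

Windows lying inside the change are independent of $\mathcal F_\nu$. Retaining only these windows gives, for $k\ge M$,
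$$\mathsf{LPD}_k(T_{\mathsf{FMA}}(b))=F_k(b)\le\mathsf{LPD}_k(T_{\mathsf{WL}}(b)),\qquad \mathsf{LPD}_k(T_{\mathsf{MW}}(\delta))\ge F_k(b_M(\delta)),\tag{5}$$
where the equality is attained at $\nu=0$. For $k\le M$ it gives
$$\mathsf{LPD}_k(T_{\mathsf{WL}}(b))\ge\mathsf P_0(S_k\ge b),\qquad \mathsf{LPD}_k(T_{\mathsf{MW}}(\delta))\ge\beta_k(\delta).\tag{6}$$

### 3.2. Near optimality for all durations

The two window rules in the next theorem do not depend on $\pi$, whereas the competitor $T$ may.

**Theorem 1.** *Let $0<\eta\le1/2$ and $\delta=M\alpha/\eta<1$. For every $T\in\mathbb C_L(m,\alpha)$ and every $\pi$,*
$$\mathsf{LPD}_\pi(T)\le(1+4\eta|\log\eta|)\,\mathsf{LPD}_\pi(T_{\mathsf{MW}}(\delta)).$$
*If $\inf\mathcal D\ge M$, the same holds with $T_{\mathsf{FMA}}(b_M(\delta))$ in place of $T_{\mathsf{MW}}(\delta)$.*

By Lemma 2, the price is a factor $mM/\eta$ in the false alarm level for FMA, and $mM^2/\eta$ for the multi-window rule. Section 4 shows that the relevant range is $M=O(|\log\alpha|)$.

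*Proof.* By (2), it suffices to compare $\mathsf P_0(T\le k)$ with $\mathsf{LPD}_k$ of the window rule for each $k$. If $k<M$, then $\mathsf P_\infty(T\le k)\le k\alpha\le\delta$. Hence $\mathsf P_0(T\le k)\le\beta_k(\delta)$, and (6) applies.

Let $k\ge M$, and put $b=b_M(\delta)$, $\beta=\beta_M(\delta)$ and $F=F_k(b)$. Then $\beta\ge e^b\delta$. Disjoint windows are independent, so $1-F\le\exp(-\beta\lfloor k/M\rfloor)$. Therefore
$$k\alpha e^b\le\eta\beta\,k/M\le2\eta\beta\lfloor k/M\rfloor\le2\eta|\log(1-F)|.$$
If $F\le1-\eta$, convexity gives $|\log(1-F)|\le F|\log\eta|/(1-\eta)\le2F|\log\eta|$, and (4) yields
$$\mathsf P_0(T\le k)\le(1+4\eta|\log\eta|)F.$$
If $F>1-\eta$, the right side is at least $(1+2\eta)(1-\eta)\ge1$, so the inequality still holds. Now use (5). ∎

### 3.3. Optimality at the same false alarm level

**Theorem 2.** *Let $m=1$ and $T^*=T_{\mathsf{FMA}}(b_M(\alpha))$, so that $T^*\in\mathbb C_L(1,\alpha)$. Put*
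$$\mathcal R=\sup_{\pi:\ \inf\mathcal D\ge M}\ \ \sup_{T\in\mathbb C_L(1,\alpha)}\frac{\mathsf{LPD}_\pi(T)}{\mathsf{LPD}_\pi(T^*)}.$$

*(i) If $L=0$, then $\mathcal R=1$. That is, the Shewhart rule is exactly optimal for every $\pi$ and $\alpha$.*

*(ii) Let $g=\mathcal N(0,1)$ and $f=\mathcal N(\mu,1)$ with $\mu>0$. If $\limsup LI/A<1$, then $\mathcal R=O(1)$. If $L=o(A)$, then $\mathcal R\to1$.*

*Proof.* (i) Iterating (3) gives $\mathsf P_0(T\le k)\le1-(1-\beta_1(\alpha))^k=\mathsf{LPD}_k(T^*)$. Apply (2).

(ii) Let $\bar\Phi$ be the standard normal tail, $y=\bar\Phi^{-1}(\alpha)-\mu\sqrt M$ and $\beta=\beta_M(\alpha)=\bar\Phi(y)$. Since $I=\mu^2/2$ and $\bar\Phi^{-1}(\alpha)\sim\sqrt{2A}$, the ratio $y/\sqrt M$ has a positive lower limit in the first case and tends to infinity in the second.

Let $E_t=\{S_{t-M+1}^t\ge b_M(\alpha)\}$. For $1\le d<M$, two standardized window sums at lag $d$ have correlation $1-d/M$, so their sum has variance $4-2d/M$. Using $\bar\Phi(y+s)\le e^{-ys}\bar\Phi(y)$ for $y,s\ge0$, we obtain
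$$\mathsf P_0(E_t\cap E_{t-d})\le\bar\Phi\Big(y\Big(1+\frac d{4M}\Big)\Big)\le\beta e^{-y^2d/(4M)},\qquad \beta_{M-d}(\alpha)\le\beta e^{-\mu yd/(2\sqrt M)}.$$
Let $\gamma$ be the sum of both exponential factors over all $d\ge1$. It is bounded in the first case and tends to zero in the second.

Fix $k\ge M$, and put $x=(k-M+1)\beta$ and $F=F_k(b_M(\alpha))$. The number of events $E_M,\dots,E_k$ that occur has mean $x$ and second moment at most $x(1+2\gamma+x)$. Hence $F\ge x/(1+2\gamma+x)$. By (3), $\mathsf P_0(T\le k)\le\min\{1,(1+\gamma)x\}$. With (2) and (5), this gives $\mathcal R\le1+(1+\gamma)(1+2\gamma)$.

Now let $L=o(A)$, so that $M\beta\to0$. Write $\rho_t=\mathsf P_0(T=t\mid T\ge t)$. By (3), with $j=t\wedge M$,
$$\rho_t\prod_{i=t-j+1}^{t-1}(1-\rho_i)\le\beta_j(\alpha).$$
Once $M\beta\le1/4$, induction gives $\rho_t\le\beta_j(\alpha)/(1-2M\beta)\le2\beta$. Consequently,
$$|\log\mathsf P_0(T>k)|\le\frac{(1+\gamma)x}{(1-2\beta)(1-2M\beta)}.$$

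For $T^*$ we argue as in Boppana and Spencer (1989). For $t\ge M$, the event $H=\{T^*>t-M\}$ is decreasing and independent of $E_t$. By Harris's inequality,
$$\mathsf P_0(T^*=t)\ge\mathsf P_0(H)\Big[\beta-\sum_{d}\mathsf P_0(E_t\cap E_{t-d})\Big]\ge(1-\gamma)\beta\,\mathsf P_0(T^*\ge t),$$
where the sum is over $1\le d<M$ with $t-d\ge M$. Hence $|\log(1-F)|\ge(1-\gamma)x$. Since $1-e^{-cs}\le c(1-e^{-s})$ for $c\ge1$ and $s\ge0$, we get $\mathsf P_0(T\le k)\le(1+o(1))F$, uniformly in $k$ and $T$. ∎

## 4. The shortest recovery time

Fix $0<p<1$. The shortest change that can be detected with probability $p$ has duration
$$N^*=\min\{k:\ \mathsf{LPD}_k(T)\ge p\text{ for some }T\in\mathbb C_L(m,\alpha)\}.$$

**Proposition 1.** *For all $m$, $\alpha$ and $L$,*
$$\frac p{\beta_M(\alpha)}\le N^*\le M\Big\lceil\frac{m|\log(1-p)|}{\beta_M(\alpha)}\Big\rceil.$$

*Proof.* By (3), $\mathsf P_0(T\le k)\le k\beta_M(\alpha)$, which gives the lower bound. FMA with threshold $b_M(\alpha/m)$ lies in the class. Each window inside the change exceeds this threshold with probability $\beta_M(\alpha/m)\ge\beta_M(\alpha)/m$, by concavity. Independence of disjoint windows gives the upper bound. ∎

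**Theorem 3.** *Suppose that $\log m=o(A)$.*

*(i) If $\liminf LI/A>1$, then $N^*\sim A/I$. This is attained by WL CUSUM and is also the first-order optimum in $\mathbb C(m,\alpha)$.*

*(ii) If $\limsup LI/A<1$, then $N^*/A\to\infty$. If also $\mathsf E_0e^{s\lambda_1}<\infty$ for some $s>0$, then $N^*\ge\alpha^{-\kappa}$ for some $\kappa>0$ and all small $\alpha$.*

*(iii) Suppose that $\sigma^2=\mathsf{Var}_0\lambda_1<\infty$, $\log m=o(\sqrt A)$, $k\ge M$, and*
$$\frac{A-IM}{\sigma\sqrt M}\to z\in\mathbb R,\qquad\frac kM\to\tau\in[1,\infty).$$
*Then, for a standard Brownian motion $B$,*
$$\sup_{T\in\mathbb C_L(m,\alpha)}\mathsf{LPD}_k(T)\to\mathsf P\Big(\max_{0\le s\le\tau-1}[B(s+1)-B(s)]\ge z\Big).\tag{7}$$
*FMA and WL CUSUM with threshold $\log(m/\alpha)$ attain this limit for every $\tau$.*

*Proof.* The strong law of large numbers implies that, for every fixed $c>0$,
$$\max_{t\le cA}|S_t-It|=o(A)\quad\mathsf P_0\text{-a.s.}\tag{8}$$

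(i) Fix a small $\varepsilon>0$. For $T\in\mathbb C(m,\alpha)$, $k=\lfloor(1-\varepsilon)A/I\rfloor$ and $b=(1-\varepsilon/2)A$, a change of measure gives
$$\mathsf P_0(T\le k)\le\mathsf P_0(S_k\ge b)+k\alpha e^b\to0.$$
Conversely, $k=\lceil(1+\varepsilon)A/I\rceil$ is eventually at most $M$. By (6) and (8), WL CUSUM with threshold $\log(m/\alpha)$ has $\mathsf{LPD}_k\to1$. It lies in the class by Lemma 2.

(ii) Choose $\varepsilon>0$ such that eventually $M\le(1-\varepsilon)A/I$, and put $b=(1-\varepsilon/2)A$. For $k=\lceil cA\rceil$ with any fixed $c>1/I$, both terms in (4) tend to zero by (8). Hence $N^*/A\to\infty$.

Under the moment condition, take $s>0$ so small that $\log\mathsf E_0e^{s\lambda_1}\le sI(1+\varepsilon/4)$. Markov's inequality gives $\mathsf P_0(S_M\ge b)\le\alpha^{s\varepsilon/4}$. The right side of (4) is then at most $k(\alpha^{s\varepsilon/4}+\alpha^{\varepsilon/2})$, so any $0<\kappa<\min\{s\varepsilon/4,\varepsilon/2\}$ works.

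(iii) By Lemma 2, (4) and (5), the supremum lies between
$$F_k(A+\log m)\quad\text{and}\quad F_k(A-A^{1/4})+k\exp(-A^{1/4}),$$
and both named rules achieve at least the lower value. For either threshold $b$, we have $(b-IM)/(\sigma\sqrt M)\to z$. By Donsker's theorem, the standardized maximum of the window sums converges in law to the maximum in (7). That maximum has no atoms, since it equals $B(\tau)/\tau$ plus a function of the independent Brownian bridge on $[0,\tau]$. Both bounds therefore converge to the right side of (7). ∎

The probability in (7) was computed by Slepian (1961) and Shepp (1971). Noonan and Zhigljavsky (2020) use such formulas to approximate the performance of FMA. Here it is also the limiting optimum over all rules in the class.

## 5. Recursive rules

The window rules above store about $A/I$ observations, whereas CUSUM stores one number. Call $T$ a *monotone recursion* if
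$$V_t=\varphi(V_{t-1},Y_t),\qquad T=\inf\{t\ge1:V_t\ge b\},$$
where $V_t$ takes values in a real interval, $\varphi$ is measurable and nondecreasing in its first argument, and $V_0$ is independent of the observations. The map, the threshold and the initial law may depend on $\alpha$ in any way. Examples include CUSUM with any score function, the Shiryaev–Roberts rule with any start, and one-sided exponentially weighted moving averages. Some condition such as monotonicity is necessary, since one real number can encode an entire window.

In view of Theorem 3(i), call a family of rules *first-order optimal* if $\mathsf{LPD}_k\to1$ for some $k\sim A/I$.

### 5.1. CUSUM

The CUSUM rule has $V_0=0$ and $V_t=\max\{0,V_{t-1}\}+\lambda_t$.

**Proposition 2.** *CUSUM with threshold $b=\log(2m/\alpha)$ belongs to $\mathbb C_L(m,\alpha)$ for $L=\lceil b/C\rceil$. If $\log m=o(A)$, it is first-order optimal and $L\sim A/C$.*

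*Proof.* Work under $\mathsf P_{\nu,n}$. Put $s=\nu+n$, and condition on $\mathcal F_s$ on the event $\{T>s\}$, where $V_s<b$. For $t>s$, the event $\{V_t\ge b\}$ requires either $S_{s+1}^t>0$ or $\max_{s<i\le t}S_i^t\ge b$. By Chernoff's bound and the martingale maximal inequality, its conditional probability is at most $e^{-C(t-s)}+e^{-b}$. For $t>s+L$ this is at most $\alpha/m$.

For $\ell\ge s+L$, Harris's inequality applied to the observations after $s$ gives
$$\mathsf P_{\nu,n}(\ell<T\le\ell+m\mid\mathcal F_s)\le\alpha\,\mathsf P_{\nu,n}(T>\ell\mid\mathcal F_s).$$
Integration proves (1). The same argument with $\mathsf P_\infty(V_t\ge b)\le e^{-b}$ shows that $T\in\mathbb C(m,\alpha)$. Finally, $\mathsf{LPD}_k(T)\ge\mathsf P_0(S_k\ge b)$, which gives first-order optimality. ∎

### 5.2. Arbitrary monotone recursions

**Theorem 4.** *Let $T=T_\alpha\in\mathbb C_L(m,\alpha)$ be monotone recursions. Suppose that $\liminf\mathsf{LPD}_k(T)>0$ for some $k\le(1+o(1))A/I$. Then*
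$$L\ge(1-o(1))\,\frac AC.$$

The proof shows that a quick recursion must, on a suitable scale, add up log-likelihood ratios at most of the states it visits. Three such states close to the alarm, together with monotonicity, give an interval in which the statistic can linger after the change has ended.

*Proof.* Send the statistic to an absorbing state $+\infty$ at the alarm. This preserves monotonicity. Let $r=e^{-1/A}$, so that $\sum_{t\ge1}r^t\le A$, and define
$$u(v)=\mathsf E_\infty[r^T\mid V_0=v],\qquad u(+\infty)=1.$$
The function $u$ is nondecreasing. Since $\mathsf P_\infty(T=t)\le\alpha$ for every $t$,
$$\mathsf E\,u(V_0)\le\alpha A.\tag{9}$$

Fix $0<\varepsilon<1/7$. By the Cramér–Chernoff theorem, $K^{-1}\log\mathsf P_\infty(S_K\ge0)\to-C$ as $K\to\infty$ (Chernoff 1952; Dembo and Zeitouni 1998, Section 2.2). The same limit holds for $\mathsf P_\infty(S_K>1)$, because a fixed number of terms has sum above $1$ with positive probability. Also $\mathsf P_\infty(S_K<-1)\to1$. We may therefore fix $K$, independent of $\alpha$, such that
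$$\mathsf P_\infty(S_K>1)\ge4q,\qquad\mathsf P_\infty(S_K<-1)\ge4q,\qquad\text{where }q=e^{-K(C+\varepsilon)}.\tag{10}$$
For a block $w$ of $K$ observations, let $S(w)$ be its log-likelihood ratio and $\varphi_K(v,w)$ the state reached from $v$.

*Step 1: regular states.* For finite $v$ with $u(v)>0$, put
$$\xi(v,w)=\Big[r^Ke^{-S(w)}\frac{u(\varphi_K(v,w))}{u(v)}\Big]^{1/2},\qquad a(v)=\mathsf E_0\,\xi(v,\cdot).$$
The Markov property gives $r^K\mathsf E_\infty u(\varphi_K(v,\cdot))\le u(v)$. By a change of measure, $\mathsf E_0\xi^2\le1$. Since $u(v)>0$, the variable $\xi$ is not almost surely zero. Thus $0<a(v)\le1$ and
$$\mathsf E_0(\xi-1)^2\le2(1-a(v)).$$

Call $v$ *regular* if $a(v)\ge1-\zeta$. For such $v$, Markov's inequality gives $\mathsf P_0(|\log\xi|>1/4)\le50\zeta$. By absolute continuity, we can fix $0<\zeta<1$, independent of $\alpha$, such that every set of blocks with $\mathsf P_0$-probability at most $50\zeta$ has $\mathsf P_\infty$-probability at most $q$. Hence, for $A\ge2K$ and each regular $v$,
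$$\big|\log u(\varphi_K(v,w))-\log u(v)-S(w)\big|\le1\tag{11}$$
outside a set of blocks of $\mathsf P_\infty$-probability at most $q$.

*Step 2: most visited states are regular.* Work under $\mathsf P_0$. Let $J=\lceil k/K\rceil=O(A)$, $v_i=V_{iK}$ and $w_i=(Y_{iK+1},\dots,Y_{(i+1)K})$. Set $X_i=\xi(v_i,w_i)/a(v_i)$, with $X_i=1$ if $v_i=+\infty$ or $u(v_i)=0$. Each $X_i$ has conditional mean one given $\mathcal F_{iK}$, so every product of consecutive $X_i$ has mean one.

By Markov's inequality, a union bound, (8) and (9), the following hold with probability tending to one:
$$\prod_{l=i}^{j-1}X_l\le A^3\ \ (0\le i<j\le J),\qquad u(V_0)\le\alpha A^2,\qquad\max_{t\le JK}|S_t-It|\le o(A).$$
Here and below, the $o(A)$ terms have deterministic bounds that are uniform in the indices. Let $\Omega$ be the intersection of these events with $\{T\le k\}$. Then $\liminf\mathsf P_0(\Omega)>0$.

On $\Omega$, put $j^*=\lceil T/K\rceil$ and $x_i=\log u(v_i)$. Almost surely the $x_i$ with $i\le j^*$ are finite, because an alarm from a state with $u=0$ has probability zero under both measures. Taking logarithms in the product bound gives
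$$x_j-x_i+2\sum_{l=i}^{j-1}|\log a(v_l)|\le IK(j-i)+o(A),\qquad0\le i<j\le j^*.\tag{12}$$
We also have $x_0\le-A+o(A)$, $x_{j^*}=0$ and $IKj^*\le A+o(A)$. Applying (12) to the pair $(0,j^*)$ yields
$$IKj^*=A+o(A),\qquad\sum_{l<j^*}|\log a(v_l)|=o(A).$$
Each irregular state contributes at least $\zeta$ to this sum, so only $o(A)$ indices are irregular. Applying (12) to the pairs $(0,i)$ and $(i,j^*)$ yields
$$x_i=IKi-A+o(A).$$

For small $\alpha$, we can therefore choose a regular index with $IKi/A$ in each of the intervals $[1-6\varepsilon,1-5\varepsilon]$, $[1-4\varepsilon,1-3\varepsilon]$ and $[1-2\varepsilon,1-\varepsilon]$. Thus, on $\Omega$, the sequence $v_0,\dots,v_{J-1}$ contains finite regular states $z_1<z_2<z_3$ with
$$u(z_1)\ge e^{-7\varepsilon A},\qquad\log\frac{u(z_2)}{u(z_1)}\ge\frac{\varepsilon A}2,\qquad\log\frac{u(z_3)}{u(z_2)}\ge\frac{\varepsilon A}2.\tag{13}$$

*Step 3: the statistic can linger in $[z_1,z_3]$.* Fix any regular states satisfying (13), and run the recursion under $\mathsf P_\infty$.

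Suppose that $v\in[z_1,z_2]$. Consider the blocks $w$ with $1<S(w)<\varepsilon A/2-1$ for which (11) holds at both $z_1$ and $z_2$. By (10), they have probability at least $4q-o(1)-2q\ge q$. For these blocks,
$$u(\varphi_K(z_1,w))>u(z_1),\qquad u(\varphi_K(z_2,w))<u(z_3).$$
Since $u$ and $\varphi_K(\cdot,w)$ are nondecreasing,
$$z_1<\varphi_K(z_1,w)\le\varphi_K(v,w)\le\varphi_K(z_2,w)<z_3.$$

If $v\in[z_2,z_3]$, use instead the blocks with $1-\varepsilon A/2<S(w)<-1$ for which (11) holds at $z_2$ and $z_3$. They also have probability at least $q$, and they give
$$z_1<\varphi_K(z_2,w)\le\varphi_K(v,w)\le\varphi_K(z_3,w)<z_3.$$

So from any point of $[z_1,z_3]$, the statistic is again in this interval after one block with probability at least $q$. No alarm occurs during such a block, since $+\infty$ is absorbing. Define
$$U(v)=\mathsf E_\infty[r^T\mathbf 1\{T>L\}\mid V_0=v].$$
Using $\lceil L/K\rceil$ consecutive blocks and then the Markov property, we obtain
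$$U(z_2)\ge\theta:=(qr^K)^{\lceil L/K\rceil}e^{-7\varepsilon A}.\tag{14}$$

*Step 4: the recovery constraint.* Let the change end at time $iK$. By (1), or by $T\in\mathbb C(m,\alpha)$ when $i=0$,
$$\mathsf E_0[U(v_i)\mathbf 1\{T>iK\}]=\sum_{t>iK+L}r^{t-iK}\,\mathsf P_{0,iK}(T=t)\le\alpha A.$$
Summing over $i<J$ and using Step 2 and (14) gives $\theta\,\mathsf P_0(\Omega)\le J\alpha A$. Taking logarithms,
$$(L+K)(C+\varepsilon+1/A)\ge(1-7\varepsilon)A-O(\log A).$$
Hence $\liminf L/A\ge(1-7\varepsilon)/(C+\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 6. A Gaussian example

Let $g=\mathcal N(0,1)$, $f=\mathcal N(\mu,1)$ with $\mu>0$, and $\log m=o(A)$. Then $I=\mu^2/2$ and $C=\mu^2/8$. By Theorems 3 and 4 and Proposition 2, the shortest recovery times compatible with first-order optimality are asymptotically as follows.

| Rules | Shortest recovery time | Attained by |
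|---|---|---|
| All rules | $2A/\mu^2$ | FMA, WL CUSUM |
| Monotone recursions | $8A/\mu^2$ | CUSUM |

Below the threshold, let $LI/A\to c\in[0,1)$. Since $\beta_M(\alpha)=\bar\Phi(\bar\Phi^{-1}(\alpha)-\mu\sqrt M)$, Proposition 1 gives
$$N^*=\alpha^{-(1-\sqrt c)^2+o(1)}.$$

The effect is already large at moderate levels. Take $\mu=1$, $m=1$, $\alpha=10^{-4}$ and $p=0.9$. For $L=0$ we have $\beta_1(\alpha)\approx0.0033$, so by Theorem 2(i) a change must last about 700 observations. For $L=25$ we have $\beta_{26}(\alpha)\approx0.92$, so 26 observations suffice for FMA.

## 7. Conclusions and discussion

We extended the local conditional false alarm constraint to the period after an undetected change. The guarantee can be restored after about $|\log\alpha|/I$ observations without first-order loss in detection, and no sooner. Moving windows achieve this. Monotone scalar recursions that detect equally short changes take $I/C$ times longer.

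The results also support the recommendation of Sokolov, Spivak, and Tartakovsky (2022) to use FMA with window $\inf\mathcal D$. By Theorem 1, this choice is nearly optimal for every weighting $\pi$ on $\mathcal D$ if the rule must recover within $\inf\mathcal D-1$ observations. Our lower bounds on detection probability use only windows inside the change. All the results therefore remain valid when detection is conditioned on the least favorable pre-change history.

Two questions remain open. We have not found the exactly optimal rule for $L\ge1$ or $m>1$. Also, Theorem 4 covers only recursions that detect changes of the shortest possible duration, and it would be useful to know how much recovery time a recursion can save by accepting slower detection.
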